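\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newcommand{\X}{\mathbf{X}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\I}{\mathbf{1}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Loss}{\mathbb{L}}
\newcommand{\RD}{\mathbb{RD}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cT}{\mathcal{T}}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\spa}{sp}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{formulation}{Problem Formulation}

\title{Constraint-free Fair Classification:\\ Representation, Convexity, and Bounds}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Fair classifiers are commonly learned by adding a constraint to the training problem. The true constraint is non-convex, and its usual convex relaxations admit unfair classifiers or exclude fair ones. In this paper, we show that for linear classifiers the constraint can be removed altogether. From data without class labels, we construct a random affine map of the features with two properties. Every linear classifier on the new features is fair up to $\varepsilon$, and every fair linear classifier on the original features is reproduced up to error $\varepsilon$. One map thus serves all prediction tasks, and it does not read the sensitive attribute. Its dimension and construction time are polynomial for each fixed $\varepsilon$ and quasi-polynomial in general. The result follows from a general theorem that builds any efficiently checkable constraint into the features. For categorical data, we give a second representation on which a support vector machine without any fairness constraint comes arbitrarily close to the best fair accuracy. We also prove that the unusual properties of these representations cannot be avoided. Deterministic features can force an error of nearly $1/4$ on a task with perfectly fair labels, and so can a guarantee for all nonlinear classifiers. A fairness slack of $\delta$ can force a margin of $\exp(-\Theta(\delta^{-1/2}))$.
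\end{abstract}

\section{Introduction}
Classifiers that make decisions about people are often required to accept different demographic groups at similar rates. Two families of methods aim to meet this requirement by the end of training. In-processing methods add it to the optimization problem, usually through a surrogate (e.g., \citealp{Zafar,Donini,ZWW}). Pre-processing methods change the features so that an ordinary learner can be used afterwards (e.g., \citealp{Zemel,Feldman,Madras}). Both want the same two things: whatever the learner returns should be fair, and no good fair classifier should be lost.

\citet{ZWW} identified the difficulty of obtaining both. They showed that a surrogate constraint can accept an unfair classifier and can reject a fair one. They also proposed a \emph{constraint-free criterion}, under which all classifiers on the data are fair and no constraint is needed. The criterion requires the two groups to have nearly the same feature distribution, which real data seldom do. It is natural to ask whether a change of features can produce such a situation at no cost. The known ways of trying have opposite defects. Matching the full distributions of the groups gives a guarantee, but it destroys fair classifiers along with unfair ones. Matching only their means \citep{Zafar,LEACE} keeps more, but gives no guarantee on decisions, even for linear classifiers \citep{Lohaus}. There also appears to be a basic obstruction: the weights of linear classifiers form a vector space, and a sum of fair scores need not be fair.

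In this paper, we show that linear classification can be made constraint-free on every distribution, with an arbitrarily small loss in fairness and in accuracy. Our main result (Theorem~\ref{thm:main}) starts from any set of linear classifiers recognized by a circuit of size $n$. It constructs a random affine map into dimension $(n/\varepsilon)^{O(\log(1/\varepsilon))}$ with the following property. For every choice of weights, with probability $1-\varepsilon$, the resulting classifier is a member of the set, the negation of a member, or a constant. Conversely, every member of the set is obtained from some weights. Taking the set of empirically fair classifiers gives a label-independent reduction from fair linear classification to unconstrained linear classification (Corollary~\ref{cor:fair}). To our knowledge, no earlier representation guarantees fair decisions while keeping the optimal fair accuracy for all tasks at once.

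We complement this result in two directions. For categorical data, we show that the training can also be convex, and can compete with all fair classifiers (Theorem~\ref{thm:svm}). We then prove that the randomness, the restriction on the downstream model, the positive slack, and the small margins are each necessary (Theorems~\ref{thm:quarter} and~\ref{thm:margin}). Our aim is to determine what is possible. The constants in the constructions are too large for practical use, and we report no experiments.

\section{The Constraint-free Classification Framework}
In this section we fix the notation and state the problem. The features are $\X\in\cX$, the label is $Y\in\{-1,1\}$, and the sensitive attribute is $S\in\{s^+,s^-\}$. We write $p=P(S=s^+)\in(0,1)$ and $\eta(\x)=P(S=s^+\mid\x)$, and we set $\sign(0)=-1$.

\subsection{Fair Classification}
A possibly randomized classifier $f$ has loss $\Loss(f)=P(f(\X)\ne Y)$ and risk difference
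\[
\RD(f)=P(f(\X)=1\mid S=s^+)-P(f(\X)=1\mid S=s^-).
\]
We call $f$ \emph{$\tau$-fair} if $|\RD(f)|\le\tau$. Other notions are treated in the appendix. The largest risk difference of any classifier is the total variation distance between the feature distributions of the two groups. The criterion of \citet{ZWW} with threshold $\tau$ says that this distance is at most $\tau$.

\subsection{Constraint-free Representations}
A \emph{representation} is a map $\Phi(\x,\omega)\in\R^D$. The seed $\omega$ is independent of the data and is drawn afresh for each individual. A linear classifier on the representation, called a \emph{head}, has the form
\[
g_{w,b}(\x,\omega)=\sign\big(\langle w,\Phi(\x,\omega)\rangle+b\big),\qquad w\in\R^D,\ b\in\R .
\]
Its loss and risk difference are averaged over the seed.

\begin{definition}
A representation is \emph{$\tau$-constraint-free} if all of its heads are $\tau$-fair. It \emph{$\varepsilon$-retains} a classifier $f$ if some head $g$ satisfies $P(g(\X,\omega)\ne f(\X))\le\varepsilon$.
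\end{definition}

The first property does not refer to a training procedure. It covers any labels, any loss function and any stopping time, and it covers a user who chooses the weights in order to discriminate.

\begin{formulation}\label{for:main}
Given a threshold $\tau$, a tolerance $\varepsilon$, and samples of $(\X,S)$, construct a representation that is $(\tau+\varepsilon)$-constraint-free and $\varepsilon$-retains every $\tau$-fair linear classifier on $\cX$.
\end{formulation}

The following \emph{one-hot example} shows why the standard approaches do not solve this problem. Let $d$ be even, let $\X$ be uniform on the $d$ unit coordinate vectors, and let $S=s^+$ on exactly half of them. Every classifier on these points is linear. Consider the score that equals $1$ on group $s^+$, equals $d-1$ on one point of group $s^-$, and equals $-1$ elsewhere. Its two group means are equal, yet its risk difference is $1-2/d$. So matching means is too weak. Matching distributions is too strong: by Theorem~\ref{thm:quarter}, it forces an error of nearly $1/4$ on some $0$-fair classifier.

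\section{The Constraint-free Representation}
We begin with the \emph{parity example}. Let $\X$ be uniform on $\{-1,1\}^3$, and let $S=s^+$ exactly when $x_1x_2x_3=1$. Each $x_j$ is a $0$-fair classifier, but $\sign(x_1+x_2+x_3)$ has risk difference $-1/2$. Now release $(R_1x_1,R_2x_2,R_3x_3)$, where the positive factors $R_j$ are independent and spread over many orders of magnitude. The three fair classifiers are retained. For any fixed weights, one term of the score almost always outweighs the rest, so every head is nearly fair.

This device uses one coordinate per retained classifier, and there can be exponentially many fair linear classifiers. Our main theorem removes the exponential cost.

Let $\cX=\{\x\in\mathbb{Z}^d:\|\x\|_\infty\le2^\beta\}$ with $\beta\ge1$. For $\theta\in\mathbb{Z}^{d+1}$, put
\[
f_\theta(\x)=\sign\Big(1+2\theta_0+2\sum_{i=1}^d\theta_ix_i\Big).
\]
The score in parentheses is an odd integer, so it is never zero.

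\begin{theorem}\label{thm:main}
Let $\Theta\subset\mathbb{Z}^{d+1}$ be the set of vectors whose binary encodings are accepted by a given Boolean circuit. Let $n\ge\beta$ bound the size of the circuit, including its inputs, and let $0<\varepsilon\le1/2$. There is a representation $\Phi$, affine in $\x$ and of dimension $D=(n/\varepsilon)^{O(\log(1/\varepsilon))}$, with the following properties.
\begin{enumerate}
\item[(a)] For every $w\in\R^D$ and $b\in\R$, with probability at least $1-\varepsilon$ over $\omega$, the function $g_{w,b}(\cdot,\omega)$ on $\cX$ is constant or equals $\pm f_\theta$ for some $\theta\in\Theta$.
\item[(b)] For every $\theta\in\Theta$ there is $w_\theta\in\{0,1\}^D$ such that, with probability at least $1-\varepsilon$ over $\omega$, the function $g_{w_\theta,0}(\cdot,\omega)$ equals $f_\theta$.
\end{enumerate}
The representation can be constructed, sampled and evaluated in time $(n/\varepsilon)^{O(\log(1/\varepsilon))}$.
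\end{theorem}

Constants and negations must be allowed in (a), since a user can enlarge $b$ or negate the weights.

The proof is given in the appendix, and its idea is as follows. We read $w$ as the list of low-degree moments of a signed measure on computations of the circuit. The intended vector $w_\theta$ is a point mass on one accepting computation. We cut the measure into cells using $O(\log(1/\varepsilon))$ hash values. The central step is a dichotomy: either many cells are nonzero, or the measure has the same second moments as a short linear combination of accepting computations. In the first case, large noise placed on a small random set of cells makes the head constant. This noise rarely meets a point mass. In the second case, random scaling selects one accepting computation, as in the parity example.

Since fairness on a sample can be checked by a small circuit, we obtain a solution of Problem Formulation~\ref{for:main}, after rescaling $\varepsilon$.

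\begin{corollary}\label{cor:fair}
Let $\tau\ge0$ and $0<\varepsilon,\gamma\le1/2$. For any distribution of $(\X,S)$, take $O((d+\log(1/\gamma))/\varepsilon^2)$ samples of $\X$ from each group. From them one can construct a representation whose dimension and construction time are
\[
\big(d\beta\log(2/\gamma)/\varepsilon\big)^{O(\log(1/\varepsilon))}.
\]
With probability at least $1-\gamma$ over the samples, it is $(\tau+3\varepsilon)$-constraint-free and $\varepsilon$-retains every $\tau$-fair linear classifier. In that event, simultaneously for every label $Y$,
\[
\min_{w,b}\Loss(g_{w,b})\le\min\{\Loss(f): f\text{ is linear and }\tau\text{-fair}\}+\varepsilon .
\]
\end{corollary}

Thus a curator who knows nothing about future tasks can release one representation. Any user who fits a linear classifier to it obtains a fair one. A user who fits it well does essentially as well as the best fair linear classifier on the raw data.

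\section{Convex Training without Fairness Constraints}
Minimizing the 0-1 loss over linear classifiers is NP-hard even without fairness \citep{GR}, and Corollary~\ref{cor:fair} does not change this. In this section we turn to the setting in which \citet{ZWW} derive their bounds. There the distribution of $(\X,S)$ is known, training minimizes a population surrogate loss, and all functions of $\x$ are available. For a finite feature space, we show that convex training, guaranteed fairness and near-optimal accuracy can be had together.

\begin{theorem}\label{thm:svm}
Let $\cX$ be finite, $\tau\ge0$, $0<\varepsilon\le1/2$, and $k=\lceil1/(p(1-p)\varepsilon^3)\rceil$. There is a $(\tau+3\varepsilon)$-constraint-free representation, constructed from the distribution of $(\X,S)$ alone, whose coordinates are indexed by $(B,\sigma)\in\cX^k\times\{-1,1\}^k$ and which has the following property. For every label $Y$, every solution $w^*$ of
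\begin{equation}\label{eq:svm}
\min_w\ \E\big[\max\{0,\,1-Y\langle w,\Phi(\X,\omega)\rangle\}\big]
\quad\text{subject to}\quad \max_B\sum_\sigma|w_{B,\sigma}|\le1
\end{equation}
satisfies $\Loss(g_{w^*,0})\le\Loss(f)+2\varepsilon$ for every $\tau$-fair classifier $f$, deterministic or randomized.
\end{theorem}

Problem~\eqref{eq:svm} is a support vector machine with a fixed norm, of dimension polynomial in $|\cX|$ for fixed $p$ and $\varepsilon$. The norm bound is used only for accuracy, and fairness holds for all weights. The construction places each individual in a block with $k-1$ independently drawn feature vectors. It then applies random scaling to the decision patterns that are fair on that block. The proof is in the appendix.

\section{Bounds for Constraint-free Representations}
Our representations are random, restrict the downstream model, allow a positive slack, and have small margins. We now show that each of these is necessary, whatever the dimension. Both proofs are in the appendix.

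\begin{theorem}\label{thm:quarter}
In the one-hot example, suppose that $\Phi$ $\varepsilon$-retains every deterministic $0$-fair classifier.
\begin{enumerate}
\item[(a)] If every classifier on $\Phi$, linear or not, is $\delta$-fair, then
$\varepsilon\ge\frac14-\frac\delta4-\frac1{2\sqrt d}$.
\item[(b)] If $\Phi$ is $\delta$-constraint-free and its seed is uniform on $N$ values, then
$\varepsilon\ge\frac14-C_0\sqrt{\delta N}-\frac1{2\sqrt d}$, where $C_0$ is an absolute constant.
\end{enumerate}
\end{theorem}

Part (a) is a simple coupling bound. It shows that Corollary~\ref{cor:fair} is out of reach of any representation that meets the original constraint-free criterion. It also rules out zero slack. Indeed, if all heads are $0$-fair, the Cram\'er--Wold theorem gives the two groups the same distribution of $\Phi$, and (a) applies with $\delta=0$.

Part (b) rests on a higher-dimensional Sylvester--Gallai theorem. With $N=1$, it shows that deterministic features suffer the same loss even when only linear heads must be fair. A small error requires $\Omega(1/\delta)$ seed values.

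We next determine the price in margin. Say that $\Phi$ retains $f$ \emph{with margin $e^{-L}$} if some affine score $h=\langle w,\Phi\rangle+b$ satisfies
\[
P\big(e^{-L}\le f(\X)\,h\le1\big)\ge0.99 .
\]
This holds, for example, if $\|\Phi\|_2\le1$ and a unit vector realizes $f$ with the usual margin $e^{-L}$.

\begin{theorem}\label{thm:margin}
In the parity example, let $\delta(L)$ be the infimum of all $\delta$ for which some $\delta$-constraint-free representation retains $x_1$, $x_2$ and $x_3$ with margin $e^{-L}$. There is an absolute constant $C_1$ such that, for all $L>0$,
\[
\frac1{32\,(L+1/3)^2}\le\delta(L)\le\frac{C_1}{L^2}.
\]
\end{theorem}

Hence the best margin at slack $\delta$ is $\exp(-\Theta(\delta^{-1/2}))$ as $\delta\to0$. Exponentially different scales are needed already for three binary features.

\section{Related Work}
Surrogate fairness constraints were developed by \citet{Zafar}, \citet{Donini} and \citet{ZWW}, among others. Their failure to control actual decisions was studied by \citet{Lohaus}, and tighter surrogates were proposed by \citet{Bendekgey} and \citet{Yao}. \citet{Song} characterize Fisher consistency for surrogates of a fairness-penalized risk. \citet{Agarwal} reduce fair classification to a sequence of cost-sensitive problems. Their reduction applies to any hypothesis class and is far cheaper than ours. In all of these works, fairness depends on the learner running a prescribed procedure for the task at hand.

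Fair representations \citep{Zemel,Feldman,Madras} aim to remove that dependence, and usually protect against all downstream classifiers. \citet{AD} construct such a representation with no loss of fair accuracy for one given task, using its labels. \citet{Lechner} prove impossibility results when the feature distribution changes, and for equalized odds across tasks. We keep the distribution of $(\X,S)$ fixed, so their results are consistent with ours. Protection against linear models is the subject of linear concept erasure. \citet{LEACE} characterize it for convex losses by equality of the group means. \citet{Ravfogel} define a version for the 0-1 loss, which for equally likely groups is essentially our constraint-free property. They show that it bounds the disparity of binary heads, and that multiclass heads can leak an attribute that is guarded against binary ones. That limitation applies here too.

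The proof of Theorem~\ref{thm:main} uses ideas from hardness of approximation. The moment equations are those of \citet{SA} without nonnegativity. Signed combinations of assignments appear in \citet{DKRS} and \citet{KS}. \citet{BGLR} encode quadratic equations as sparse vectors of a real subspace, and \citet{GRT} obtain a rank gap $k$ from moment matrices of size $n^{O(\log k)}$ in characteristic two. These reductions show that a sparse or low-rank object implies the existence of a solution. We need every such object to decompose into solutions, stably over the reals, and we prove this directly. Selecting one term by random exponents is a form of the isolation method of \citet{MVV}.

\section{Conclusions}
We asked whether fair classification can be made constraint-free without losing the fair classifiers. We showed that (1) it can for linear classifiers, on every distribution and for all tasks at once; (2) for categorical data, the training can also be convex; and (3) randomness, a positive slack and exponentially small margins are necessary. It remains open whether the dimension in Theorem~\ref{thm:main} can be polynomial in both $n$ and $1/\varepsilon$.

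\appendix

\section{Proof of Theorem~\ref{thm:main}}
We first record the effect of random scaling.

\begin{lemma}\label{lem:iso}
Let $c_0,\dots,c_k$ be real numbers, not all zero, and let $\Lambda>1$. Let $J_0=0$, and let $J_1,\dots,J_k$ be independent and uniform on $\{1,\dots,H\}$. With probability at least $1-k(k+1)/H$, the largest of the numbers $|c_j|\Lambda^{J_j}$ is at least $\Lambda$ times each of the others.
\end{lemma}
\begin{proof}
Let $i<j$ with $c_ic_j\ne0$, and fix $J_i$. At most two values of $J_j$ put the ratio of the two numbers in $(1/\Lambda,\Lambda)$. Sum over the $\binom{k+1}2$ pairs.
\end{proof}

\subsection{Encoding the Circuit}
We may assume that $1/\varepsilon$ is an integer, that all gates are NAND gates, and that integers are encoded in two's complement. Let $z\in\{0,1\}^m$, with $m=O(n)$, list the values of the inputs and gates. The input $\theta(z)$ is linear in $z$. Hence the score
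\[
h_z(\x)=1+2\theta_0(z)+2\sum_i\theta_i(z)x_i
\]
is affine in $z$. Choose an integer $\Gamma=2^{O(n)}$ that bounds the sum of the absolute values of its coefficients for every $\x\in\cX$. Then $1\le|h_z(\x)|\le\Gamma$.

Let $K=2^t$ be the least power of two with $K\ge4/\varepsilon^2$, and let $q$ be a prime in $[mK^3,2mK^3]$. For each \emph{test} $a\in\{0,\dots,q-1\}$, define the real linear form
\[
T_a(z)=\sum_{i=1}^m(a^{i-1}\bmod q)\,z_i .
\]
Any $m$ of these forms are linearly independent over $\R$, because their determinant reduces to a nonzero Vandermonde determinant modulo $q$. On $\{0,1\}^m$ they take values in $V=\{0,\dots,mq\}$.

Let $\Omega=\{0,1\}^m\times V^q$, with points $\xi=(z,u)$. Let $\cA_j$ be the linear span of the functions on $\Omega$ that depend on at most $j$ coordinates. The \emph{relations} are the following elements of $\cA_2$:
\begin{itemize}
\item $z_l-1+z_iz_j$, for each gate $l$ with inputs $i$ and $j$;
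\item $z_{\mathrm{out}}-1$, for the output gate;
\item $u_a-T_a(z)$, for each test $a$.
\end{itemize}
A \emph{solution} is a point of $\Omega$ at which all relations vanish. The map $\xi\mapsto\theta(z)$ is a bijection from the solutions to $\Theta$.

For a signed measure $\mu$ on $\Omega$ and a function $F$, write $\mu(F)=\sum_\xi F(\xi)\mu(\xi)$, and write $F\mu$ for the pointwise product. Write $\mu\equiv_j\nu$ if $\mu$ and $\nu$ agree on $\cA_j$. If $\mu\equiv_2\nu$ and $e\in\cA_1$, then $e\mu\equiv_1e\nu$. Put $e_{a,v}=\I[u_a=v]$.

A test $a$ \emph{separates} a set of solutions if their coordinates $u_a$ are distinct. We use two facts.
\begin{itemize}
\item[(F1)] Any $\ell$ solutions are separated by all but at most $\binom\ell2(m-1)$ tests.
\item[(F2)] If $\nu$ is supported on at most $K$ solutions and $\nu\equiv_10$, then $\nu=0$.
\end{itemize}
For (F1), distinct solutions have $z\ne z'$, and $T_a(z-z')=0$ for at most $m-1$ tests. For (F2), some test $a$ separates the support, and each weight of $\nu$ then equals $\nu(e_{a,v})=0$ for some $v$.

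Call $\mu$ \emph{$j$-consistent} if $\mu(rF)=0$ for every relation $r$ and every $F\in\cA_j$. If $\mu$ is $j$-consistent, then $e_{a,v}\mu$ is $(j-1)$-consistent. Measures supported on solutions are $j$-consistent for all $j$.

The \emph{sparsity} $\spa(\mu)$ is the least size of the support of a signed measure $\nu$ on the solutions with $\nu\equiv_2\mu$. It is $\infty$ if there is no such $\nu$. Sparsity is subadditive, and $\spa(\mu)=0$ exactly when $\mu\equiv_20$.

\subsection{The Dichotomy}
\begin{lemma}\label{lem:split}
Let $\mu$ be $2$-consistent, and let $k$ be an integer with $1\le k\le K/2$. All but at most $k^2m$ tests $a$ satisfy
\begin{equation}\label{eq:split}
\sum_{v\in V}\min\{\spa(e_{a,v}\mu),k\}\ \ge\ \min\{\spa(\mu),2k\}.
\end{equation}
\end{lemma}
\begin{proof}
Let $\cT$ be the set of tests that violate \eqref{eq:split}, and suppose that $|\cT|>k^2m$. By (F1), any set of at most $k+1$ solutions is separated by a test in $\cT$.

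Fix $a\in\cT$. If all the measures $e_{a,v}\mu$ had sparsity below $k$, subadditivity would give \eqref{eq:split}. So some value $v_a$ contributes $k$ to the sum. The sum is below $2k$, and therefore
\begin{equation}\label{eq:rest}
\sum_{v\ne v_a}\spa(e_{a,v}\mu)\le k-1 .
\end{equation}
For each pair $c=(a,v)$ with $a\in\cT$ and $v\ne v_a$, choose a measure $\nu_c$ of least support on the solutions with $\nu_c\equiv_2e_c\mu$. In this proof, $c$ and $c'$ range over these pairs.

\emph{Step 1: the measures $\nu_c$ are restrictions of one measure.} We have
\[
e_c\nu_c\equiv_1e_c\mu\equiv_1\nu_c,
\qquad
e_{c'}\nu_c\equiv_1e_{c'}e_c\mu\equiv_1e_c\nu_{c'} .
\]
In each chain, the two ends are together supported on at most $2(k-1)\le K$ solutions. By (F2), $e_c\nu_c=\nu_c$ and $e_{c'}\nu_c=e_c\nu_{c'}$. We can therefore define $\nu(\xi)=\nu_c(\xi)$ whenever $e_c(\xi)=1$ for some $c$, and $\nu(\xi)=0$ otherwise. This measure is supported on solutions, and $e_c\nu=\nu_c$ for all $c$.

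Its support has at most $k$ points. Otherwise, take $k+1$ of them and a test $a\in\cT$ that separates them. At least $k$ of them have $u_a\ne v_a$, and so lie in the supports of the measures $\nu_{(a,v)}$. This contradicts \eqref{eq:rest}.

\emph{Step 2: the remainder has sparsity at most one.} The measure $\mu'=\mu-\nu$ is $2$-consistent, and $e_c\mu'\equiv_20$ for all $c$. For $a\in\cT$ and $F\in\cA_2$, it follows that
\[
\mu'\big((T_a(z)-v_a)F\big)=\mu'\big((u_a-v_a)F\big)=\sum_{v\ne v_a}(v-v_a)\,\mu'(e_{a,v}F)=0 .
\]
Choose $m$ tests in $\cT$, and let $z^*\in\R^m$ solve $T_a(z^*)=v_a$ for these tests. Define $u^*_a=T_a(z^*)$ for every test $a$, and put $\xi^*=(z^*,u^*)$. Each function $z_i-z_i^*$ is a linear combination of the $m$ chosen functions $T_a(z)-v_a$. Each function $u_a-u_a^*$ is a relation plus $T_a(z-z^*)$. Hence
\[
\mu'\big((\xi_l-\xi^*_l)F\big)=0\qquad\text{for every coordinate } l\text{ and every }F\in\cA_2 .
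\]
Take for $F$ the indicator of a specified pair of values of $(\xi_l,\xi_{l'})$. We see that the marginal of $\mu'$ on these two coordinates vanishes away from $(\xi^*_l,\xi^*_{l'})$. Its total mass is $\mu'(1)$.

If $\mu'(1)=0$, all these marginals vanish and $\mu'\equiv_20$. Otherwise $\xi^*\in\Omega$, and $\mu'(F)=\mu'(1)F(\xi^*)$ for all $F\in\cA_2$. Applying this to the relations shows that $\xi^*$ is a solution. In both cases $\spa(\mu')\le1$.

\emph{Step 3: the contradiction.} We now know that $\ell=\spa(\mu)\le k+1$. Take a measure on $\ell$ solutions that agrees with $\mu$ on $\cA_2$, and a test $a\in\cT$ that separates them. Then $\mu(e_{a,v})\ne0$ for $\ell$ values of $v$. Each of them contributes at least one to the left side of \eqref{eq:split}. So $a$ satisfies \eqref{eq:split}, contrary to $a\in\cT$.
\end{proof}

A \emph{cell of depth $j$} is a sequence $c=(a_1,v_1,\dots,a_j,v_j)$ of tests and values, with repetitions allowed. Its indicator is $e_c=\prod_ie_{a_i,v_i}$. The cell is \emph{visible} for $\mu$ if $e_c\mu\not\equiv_20$. When no depth is mentioned, the depth is $t$.

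\begin{lemma}\label{lem:count}
If $\mu$ is $(t+1)$-consistent and has fewer than $q^tK/2$ visible cells, then $\spa(\mu)<K$.
\end{lemma}
\begin{proof}
Let $N_j(\mu)$ be the number of visible cells of depth $j$, divided by $q^j$. We claim that, for $0\le j\le t$ and every $(j+1)$-consistent $\mu$,
\[
N_j(\mu)\ge\Big(1-\frac1{4K}\Big)^j\min\{\spa(\mu),2^j\}.
\]
For $j=0$ this holds with equality. For $j\ge1$, we have $N_j(\mu)=q^{-1}\sum_a\sum_vN_{j-1}(e_{a,v}\mu)$. Apply the induction hypothesis to each term, and then Lemma~\ref{lem:split} with $k=2^{j-1}$. The exceptional tests form a fraction at most $k^2m/q\le1/(4K)$, which proves the claim. If $\spa(\mu)\ge K$, the claim gives $N_t(\mu)\ge(1-t/(4K))K\ge K/2$.
\end{proof}

\subsection{Coordinates and Stability}
A \emph{monomial of degree $j$} is a product of $j$ indicators $\I[\xi_l=v_l]$, on distinct coordinates and with all $v_l\ne0$. The monomials of degree at most $j$ form a basis of $\cA_j$. Let $D=\dim\cA_{t+3}$, so that
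\[
D\le\big((m+q)|V|\big)^{t+3}=(n/\varepsilon)^{O(\log(1/\varepsilon))}.
\]
For $F\in\cA_{t+3}$, let $[F]\in\R^D$ be its coefficient vector. By inclusion--exclusion, each coefficient is a signed sum of at most $2^{t+3}$ values of $F$. In particular, $[F]$ is integral if $F$ is integer-valued.

Since the monomials are linearly independent, every $w\in\R^D$ is the moment vector of a signed measure $\mu$, in the sense that $\langle w,[F]\rangle=\mu(F)$ for all $F\in\cA_{t+3}$. Everything below depends on $\mu$ only through $w$. Let $W$ be the subspace of moment vectors of $(t+1)$-consistent measures. It is defined by the equations $\langle w,[r\chi]\rangle=0$, for relations $r$ and monomials $\chi$ of degree at most $t+1$. Define the seminorm
\[
\|\mu\|=\max\{|\mu(\chi)|:\chi\text{ a monomial of degree at most }2\}.
\]

\begin{lemma}\label{lem:stable}
There is an explicit integer $C\ge1$, with $\log C\le D^{O(1)}$, such that the following holds. Let $w\in W$ be the moment vector of $\mu$, and let $\alpha>0$. Then there is $w'\in W$ with $\|w-w'\|_2\le C\alpha$ for which every cell $c$ with $\|e_c\mu\|<\alpha$ is invisible.
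\end{lemma}
\begin{proof}
Let $\mathbf A$ be the integer matrix whose rows are the vectors $[r\chi]$ defining $W$, and the vectors $[e_c\chi]$ for all cells $c$ and monomials $\chi$ of degree at most two. Let $n_0$ be its number of rows, and put $C=n_0(1+\|\mathbf A\|_F^2)^D$, where $\|\cdot\|_F$ is the Frobenius norm.

Let $\mathbf A'$ keep the rows of the first kind and the rows of cells with $\|e_c\mu\|<\alpha$. Then $\|\mathbf A'w\|_2\le n_0\alpha$. The product of the nonzero eigenvalues of $\mathbf A'^{\top}\mathbf A'$ is, up to sign, a coefficient of its characteristic polynomial, so it is a positive integer. Each eigenvalue is at most $\|\mathbf A\|_F^2$. Hence every nonzero singular value of $\mathbf A'$ is at least $(1+\|\mathbf A\|_F^2)^{-D}$. The orthogonal projection $w'$ of $w$ onto $\ker\mathbf A'$ has the required properties.
\end{proof}

\subsection{The Representation}
Set
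\[
H=K^3,\qquad \Lambda=4K\Gamma,\qquad Q=|V|\Lambda^H\Gamma,\qquad \alpha=\frac1{2CQ},\qquad M=\frac{3Q}\alpha .
\]
The seed $\omega$ consists of the following independent choices:
\begin{itemize}
\item a uniform test $a$;
\item a uniform $J_v\in\{1,\dots,H\}$ for each $v\in V$;
\item a mark on each cell, placed with probability $\varepsilon/q^t$;
\item a uniform $U_{c,\chi}\in\{1,\dots,H\}$ for each cell $c$ and each monomial $\chi$ of degree at most two.
\end{itemize}
Define two functions of $\xi=(z,u)$:
\[
F_\x=\Lambda^{J_{u_a}}h_z(\x)\in\cA_2,
\qquad
G=M\sum_{c\text{ marked}}\ \sum_\chi U_{c,\chi}\,e_c\chi\in\cA_{t+2}.
\]
The first factor of $F_\x$ has $|V|$ coefficients, each at most $\Lambda^H$ in absolute value. Hence $\|[F_\x]\|_1\le Q$. With $\Pi$ the orthogonal projection onto $W$, the representation is
\[
\Phi(\x,\omega)=\Pi\,[F_\x+G].
\]
It is affine in $\x$. All matrices involved have $D^{O(1)}$ entries, and all numbers are rationals with $D^{O(1)}$ bits. This gives the running time.

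\begin{proof}[Proof of (b)]
Let $\xi$ be the solution corresponding to $\theta$, and let $w_\theta\in W$ be the moment vector of the unit mass at $\xi$. The score is $F_\x(\xi)+G(\xi)$. Exactly $q^t$ cells have $e_c(\xi)=1$. With probability at least $1-\varepsilon$ none of them is marked. Then $G(\xi)=0$, and the score is a positive multiple of $h_z(\x)$.
\end{proof}

\begin{proof}[Proof of (a)]
Replacing $w$ by $\Pi w$ does not change the score. So let $w\in W$ be the moment vector of $\mu$. The score is
\[
\mu(F_\x)+b',\qquad\text{where } b'=b+\mu(G).
\]
The random number $b'$ does not depend on $\x$, and it is independent of $a$ and of the $J_v$. If $\|\mu\|=0$, the head is constant for every seed. Otherwise, rescale $(w,b)$ by a positive factor so that $\|\mu\|=1$. Then $|\mu(F_\x)|\le Q$ for all $\x$. Call a cell \emph{heavy} if $\|e_c\mu\|\ge\alpha$.

\emph{Case 1: at least $q^tK/2$ cells are heavy.} The probability that no heavy cell is marked is at most $e^{-\varepsilon K/2}\le e^{-2/\varepsilon}\le\varepsilon/2$. Suppose that a heavy cell $c$ is marked, and choose $\chi$ with $|\mu(e_c\chi)|\ge\alpha$. Fix all of the seed except $U_{c,\chi}$. The $H$ possible values of $b'$ are at least $M\alpha=3Q$ apart, so at most one lies in $[-Q,Q]$. Hence $|b'|>Q$ with probability at least $1-\varepsilon/2-1/H\ge1-\varepsilon$. In that event the head is constant.

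\emph{Case 2: fewer than $q^tK/2$ cells are heavy.} Take $w'$ from Lemma~\ref{lem:stable}. Only heavy cells can be visible for $w'$, so Lemma~\ref{lem:count} applies to it. We obtain a measure $\nu$, with weights $c_1,\dots,c_k$ on $k<K$ solutions $(z^j,u^j)$, such that
\[
\|\mu-\nu\|\le C\alpha=\frac1{2Q}.
\]
Thus, for all $\x$ and all seeds, the score is within $1/2$ of
\begin{equation}\label{eq:sum}
b'+\sum_{j=1}^kc_j\,\Lambda^{J_{v_j}}h_{z^j}(\x),\qquad\text{where } v_j=u^j_a .
\end{equation}
Also $\sum_j|c_j|\ge\|\nu\|\ge1/2$, so $\max_j|c_j|\ge1/(2K)$.

By (F1), the values $v_j$ are distinct except with probability at most $K^2m/(2q)\le1/(2K)$. Condition on such a test $a$ and on $b'$, and apply Lemma~\ref{lem:iso} with $c_0=b'$. Except with probability at most $K^2/H=1/K$, the largest of the numbers $|b'|$ and $|c_j|\Lambda^{J_{v_j}}$ is at least $\Lambda$ times each of the others. Call it $A$. Then $A\ge\Lambda/(2K)\ge2$.

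For every $\x$, the corresponding term of \eqref{eq:sum} has absolute value at least $A$. The other terms together have absolute value at most $K\Gamma A/\Lambda=A/4$, and the approximation error is at most $1/2\le A/4$. So one term, the same for all $\x$, determines the sign of the score. If it is $b'$, the head is constant. If it is the $j$th summand, the head equals $\sign(c_j)f_{\theta(z^j)}$. The total failure probability is at most $3/(2K)\le\varepsilon$.
\end{proof}

\section{Proof of Corollary~\ref{cor:fair}}
\begin{proof}
Every linear classifier on $\cX$ equals some $f_\theta$ whose entries have $(d\beta)^{O(1)}$ bits. To see this, require $\theta_0+\sum_i\theta_ix_i$ to be at least $0$ at the accepted points and at most $-1$ at the others. This system is feasible. By Cramer's rule it has a rational solution of polynomial bit length, and multiplying by a positive common denominator preserves the inequalities.

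Let $\widehat{\RD}$ be the empirical risk difference. Linear classifiers have VC dimension at most $d+1$. So with probability at least $1-\gamma$, all of them satisfy $|\widehat{\RD}(f)-\RD(f)|\le\varepsilon$. Let $\Theta$ consist of the vectors $\theta$ of the above bit length with $|\widehat{\RD}(f_\theta)|\le\tau+\varepsilon$. It is recognized by a circuit of size polynomial in $d$, $\beta$ and the sample size. Apply Theorem~\ref{thm:main}.

Every $\tau$-fair linear classifier is $f_\theta$ for some $\theta\in\Theta$, so it is $\varepsilon$-retained by part (b). This also gives the bound on the loss. Every $\pm f_\theta$ with $\theta\in\Theta$ is $(\tau+2\varepsilon)$-fair, and constants are $0$-fair. The seed is independent of $(\X,S)$, so part (a) gives, for every head $g$,
\[
|\RD(g)|\le\E_\omega\big|\RD(g(\cdot,\omega))\big|\le\tau+2\varepsilon+\varepsilon .\qedhere
\]
\end{proof}

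\section{Proof of Theorem~\ref{thm:svm}}
\begin{proof}
We ignore feature vectors of probability zero. Put
\[
\rho(\x)=\frac{\eta(\x)}p-\frac{1-\eta(\x)}{1-p}=\frac{\eta(\x)-p}{p(1-p)} .
\]
Then $\E\rho=0$, $\E|\rho|\le2$, $\E\rho^2\le1/(p(1-p))$, and $\RD(f)=\frac12\E[\rho(\X)f(\X)]$. For a block $B=(\x_1,\dots,\x_k)$ and a pattern $\sigma\in\{-1,1\}^k$, define
\[
r(B,\sigma)=\frac1{2k}\sum_i\rho(\x_i)\sigma_i,
\qquad
G(B,\sigma)=\frac1k\sum_i\E[Y\mid\x_i]\,\sigma_i .
\]
Let $\Sigma(B)$ consist of the two constant patterns and all patterns with $|r(B,\sigma)|\le\tau+\varepsilon$. This set is closed under negation.

\emph{Construction.} Given $\x$, choose a uniform position $I\in\{1,\dots,k\}$. Form a block $B$ with $\x_I=\x$ and with independent draws of $\X$ in the other positions. For each pattern $\sigma$, draw an independent uniform $J_\sigma\in\{1,\dots,H\}$ and put $R_\sigma=\Lambda^{J_\sigma-H}\in(0,1]$. Here $\Lambda=2^k+1$ and $H=\lceil2^k\Lambda/\varepsilon\rceil$. Coordinate $(B,\sigma)$ of $\Phi$ equals $R_\sigma\sigma_I$ for this block $B$ and each $\sigma\in\Sigma(B)$. All other coordinates are zero.

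When $\x$ is a draw of $\X$, the block consists of $k$ independent draws, and $B$, $I$ and $R$ are independent. Given $B$ and $R$, a head $g=g_{w,b}$ produces the pattern of decisions
\[
\sigma^g_i=\sign\Big(b+\sum_{\sigma\in\Sigma(B)}w_{B,\sigma}R_\sigma\sigma_i\Big),\qquad i=1,\dots,k .
\]
Averaging over $I$ gives $\RD(g)=\E\,r(B,\sigma^g)$ and $\E[Yg]=\E\,G(B,\sigma^g)$.

\emph{Fairness.} Fix $B$. If all terms of the score vanish, then $\sigma^g$ is constant. Otherwise, by Lemma~\ref{lem:iso}, one term outweighs the sum of the others with probability at least $1-\varepsilon$. In either case $P(\sigma^g\in\Sigma(B)\mid B)\ge1-\varepsilon$. The constant pattern $\mathbf 1$ satisfies $\E\,r(B,\mathbf 1)^2=\E\rho^2/(4k)\le\varepsilon^3/4$. Therefore
\[
|\RD(g)|\le\tau+\varepsilon+\E|r(B,\mathbf 1)|+\varepsilon\,\E\Big[\frac1{2k}\sum_i|\rho(\x_i)|\Big]\le\tau+3\varepsilon .
\]

\emph{Accuracy.} Under the norm bound in \eqref{eq:svm}, all scores lie in $[-1,1]$. The objective therefore equals
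\[
1-\bar R\ \E_B\sum_{\sigma\in\Sigma(B)}w_{B,\sigma}G(B,\sigma),
\]
where $\bar R>0$ is the common mean of the $R_\sigma$. Let $G^*(B)=\max_{\sigma\in\Sigma(B)}|G(B,\sigma)|$, and let $g=g_{w^*,0}$.

If $G^*(B)>0$, optimality forces $w^*_{B,\cdot}$ to be nonzero and supported on $\Sigma(B)$, and each nonzero weight satisfies $G(B,\sign(w^*_{B,\sigma})\sigma)=G^*(B)$. If $G^*(B)=0$, every pattern in $\Sigma(B)$ has $G(B,\sigma)=0$. In both cases, $G(B,\sigma^g)=G^*(B)$ with conditional probability at least $1-\varepsilon$. Hence $\E[Yg]\ge\E G^*(B)-2\varepsilon$.

Now let $f$ be $\tau$-fair, and let $\sigma^f$ be its pattern on $B$, using independent randomness in each position. The variable $r(B,\sigma^f)$ has mean $\RD(f)$ and variance at most $\varepsilon^3/4$. By Chebyshev's inequality, $\sigma^f\in\Sigma(B)$ with probability at least $1-\varepsilon$. Thus $\E[Yf]\le\E G^*(B)+\varepsilon$. Since $\Loss(f)=(1-\E[Yf])/2$, we conclude that $\Loss(g)\le\Loss(f)+3\varepsilon/2$.
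\end{proof}

\section{Proof of Theorem~\ref{thm:quarter}}
We use a result that \citet{BE} deduced from a theorem of \citet{Hansen}; see also \citet[Corollary~1.1]{GK}. Suppose that a finite set of nonzero, pairwise non-parallel real vectors has rank at least $2k-1$. Then it contains $k$ linearly independent vectors whose span contains no other vector of the set.

We also use the standard Rademacher bound for VC classes. If $\mathcal G\subseteq\{-1,1\}^{d'}$ has VC dimension at most $r$ and $f$ is uniform on $\{-1,1\}^{d'}$, then $\E\max_{g\in\mathcal G}\sum_if_ig_i=O(\sqrt{rd'})$.

\begin{proof}
Identify the points of the example with $1,\dots,d$, and let $f$ be uniform on $\{-1,1\}^d$. The difference between the numbers of accepted points in the two groups has mean zero and variance $d/4$. Changing as many decisions as its absolute value makes $f$ exactly fair. Hence
\begin{equation}\label{eq:randomf}
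\E_f\min_{w,b}P\big(g_{w,b}\ne f(\X)\big)\le\varepsilon+\frac1{2\sqrt d}.
\end{equation}
It remains to bound the left side from below.

(a) The distributions of $\Phi$ in the two groups are within total variation distance $\delta$. Couple a draw $(i,\omega)$ from group $s^+$ with a draw $(j,\omega')$ from group $s^-$ so that their representations agree with probability at least $1-\delta$. If they agree and $f_i\ne f_j$, every head errs on one of the two. So every head has error at least $\frac12P(\Phi(i,\omega)=\Phi(j,\omega'),\ f_i\ne f_j)$. The expectation of this bound over $f$ is at least $(1-\delta)/4$.

(b) There are $dN$ equally likely pairs $(i,\omega)$. Call a value of $\Phi$ \emph{balanced} if it is taken by equally many pairs from each group. Accepting a balanced value does not affect the risk difference. Accepting an unbalanced value changes it by at least $2/(dN)$ in absolute value.

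Let $r$ be the rank of the vectors $(\phi,1)$, where $\phi$ ranges over the unbalanced values. If $r\ge1$, choose $\lceil r/2\rceil$ independent vectors among them whose span contains none of the others. Some linear functional vanishes on the chosen vectors and on none of the others. Small perturbations of it give arbitrary signs to the chosen vectors, and leave the signs of the others unchanged. We obtain two heads whose risk differences differ by at least $\lceil r/2\rceil\cdot2/(dN)$. Therefore $r\le2\delta dN$, which also holds if $r=0$.

Let $\lambda$ be the fraction of pairs $(i,\omega)$ with a balanced value. Match these pairs across the two groups within each value. Each matched couple on which $f$ disagrees forces an error for every head. In expectation over $f$, these errors contribute $\lambda/4$.

On the remaining pairs, the contribution of a head $g$ to the error is
\[
\frac{1-\lambda}2-\frac1{2dN}\sum_\omega\ \sum_{i:\ \Phi(i,\omega)\text{ unbalanced}}f_i\,g(i,\omega).
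\]
For each $\omega$, the heads have VC dimension at most $r$ on the points in the inner sum. So the expected maximum of the inner sum is $O(\sqrt{rd})$. The left side of \eqref{eq:randomf} is therefore at least
\[
\frac\lambda4+\frac{1-\lambda}2-O\big(\sqrt{r/d}\big)\ge\frac14-O\big(\sqrt{\delta N}\big).\qedhere
\]
\end{proof}

\section{Proof of Theorem~\ref{thm:margin}}
\begin{proof}
In the parity example, every classifier $g$ satisfies $\RD(g)=\E[x_1x_2x_3\,g]$.

\emph{Lower bound.} Let $\Delta$ be the set of $(s,t)\in\R^2$ for which $1,e^s,e^t$ are the sides of a triangle. It contains $[-1/3,1/3]^2$. Its area is $\pi^2/2$ \citep{Passare}. Indeed, the part where $1$ is the longest side has area $\int_0^\infty-\ln(1-e^{-s})\,ds=\pi^2/6$, and permuting the sides preserves area.

Let $\Phi$ be $\delta$-constraint-free, and let $h_1,h_2,h_3$ be affine scores that retain $x_1,x_2,x_3$ with margin $e^{-L}$. For $\sigma\in\{-1,1\}^3$, consider the heads and their signed average
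\[
g_{\sigma,s,t}=\sign(\sigma_1h_1+\sigma_2e^sh_2+\sigma_3e^th_3),
\qquad
Z_{s,t}=\frac18\sum_\sigma\sigma_1\sigma_2\sigma_3\,g_{\sigma,s,t}.
\]
Fairness gives $|\E[x_1x_2x_3Z_{s,t}]|\le\delta$ for all $s$ and $t$.

Fix $(\x,\omega)$. If some $h_j$ is zero, then $Z_{s,t}=0$. Otherwise, for almost all $(s,t)$, one of two things happens. Either one of the three terms outweighs the other two, and $Z_{s,t}=0$. Or their absolute values form a triangle, and the head is the majority of their signs. The majority of $y_1,y_2,y_3\in\{-1,1\}$ equals $(y_1+y_2+y_3-y_1y_2y_3)/2$. So for almost all $(s,t)$,
\[
-2Z_{s,t}=\sign(h_1h_2h_3)\ \I\Big[\Big(s+\ln\Big|\frac{h_2}{h_1}\Big|,\ t+\ln\Big|\frac{h_3}{h_1}\Big|\Big)\in\Delta\Big].
\]
Multiply by $x_1x_2x_3$ and integrate over the square $[-L-1/3,\,L+1/3]^2$. With probability at least $0.97$, all three margin conditions hold. In that event $x_1x_2x_3\sign(h_1h_2h_3)=1$ and both shifts are at most $L$ in absolute value, so the integral is at least $4/9$. In every case it is at least $-\pi^2/2$. Taking expectations and using Fubini's theorem,
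\[
2\delta\cdot4(L+1/3)^2\ \ge\ 0.97\cdot\frac49-0.03\cdot\frac{\pi^2}2\ >\ \frac14 .
\]

\emph{Upper bound.} Let $\Phi=(R_1x_1,R_2x_2,R_3x_3)$, where the $\ln R_j$ are independent and uniform on $[-L,0]$. Its coordinates retain the three classifiers with margin $e^{-L}$.

For a head, consider the four magnitudes $|b|$ and $|w_j|R_j$, which do not depend on $\x$. If all vanish, or if one exceeds the sum of the others, the head is constant or equals some $\pm x_j$ for that seed, and so is $0$-fair. This happens almost surely if at most two magnitudes are nonzero. Otherwise, it can fail only if the three largest magnitudes $A_1\ge A_2\ge A_3>0$ satisfy $A_1\le A_2+2A_3$. Then $(s,t)=(\ln(A_1/A_2),\ln(A_1/A_3))$ lies in
\[
\Delta'=\{(s,t):0\le s\le t,\ e^{-s}+2e^{-t}\ge1\}.
\]
This set has finite area, since on it $s\le\ln3$ and $t\le\ln(2/(1-e^{-s}))$.

For each of the at most $24$ ordered triples of nonzero terms, the corresponding pair of log-ratios has density at most $1/L^2$. To see this, condition on one of the three magnitudes, choosing $|b|$ if it is among them. The other two logarithms are independent and uniform on intervals of length $L$, and the pair is their image under an area-preserving affine map. Thus every head satisfies $|\RD(g)|\le24\operatorname{area}(\Delta')/L^2$.
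\end{proof}

\section{Other Fairness Notions}
Consider a finite list of requirements
\[
\big|P(f(\X)=1\mid E_j)-P(f(\X)=1\mid E_j')\big|\le\tau_j,
\]
where $E_j$ and $E_j'$ are events of positive probability determined by $(\X,S,Y)$. Each difference is zero for constant classifiers, changes sign when $f$ is negated, and is averaged when $f$ is randomized. Given samples from each event, it can be estimated uniformly over linear classifiers and checked by a circuit. These are the only properties of the risk difference used in the proof of Corollary~\ref{cor:fair}. The corollary therefore holds for any such list, with the circuit size growing polynomially in the length of the list.

This covers demographic parity for many overlapping groups, as well as equal opportunity and equalized odds \citep{Hardt}. For the last two the events involve $Y$, so labeled samples are needed and fairness refers to that label.

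\begin{thebibliography}{99}

\bibitem[Agarwal et~al.(2018)]{Agarwal}
Agarwal, A.; Beygelzimer, A.; Dud\'{\i}k, M.; Langford, J.; and Wallach, H. 2018. A reductions approach to fair classification. In \emph{ICML}.

\bibitem[Agarwal and Deshpande(2022)]{AD}
Agarwal, S., and Deshpande, A. 2022. On the power of randomization in fair classification and representation. In \emph{FAccT}. arXiv:2406.03142.

\bibitem[Belrose et~al.(2023)]{LEACE}
Belrose, N.; Schneider-Joseph, D.; Ravfogel, S.; Cotterell, R.; Raff, E.; and Biderman, S. 2023. LEACE: Perfect linear concept erasure in closed form. In \emph{NeurIPS}.

\bibitem[Bendekgey and Sudderth(2021)]{Bendekgey}
Bendekgey, H., and Sudderth, E.~B. 2021. Scalable and stable surrogates for flexible classifiers with fairness constraints. In \emph{NeurIPS}.

\bibitem[Bhattiprolu et~al.(2025)]{BGLR}
Bhattiprolu, V.; Guruswami, V.; Lee, E.; and Ren, X. 2025. Inapproximability of finding sparse vectors in codes, subspaces, and lattices. In \emph{FOCS}. arXiv:2410.02636.

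\bibitem[Bonnice and Edelstein(1967)]{BE}
Bonnice, W., and Edelstein, M. 1967. Flats associated with finite sets in $P^d$. \emph{Nieuw Archief voor Wiskunde} 15:11--14.

\bibitem[Dinur et~al.(2003)]{DKRS}
Dinur, I.; Kindler, G.; Raz, R.; and Safra, S. 2003. Approximating CVP to within almost-polynomial factors is NP-hard. \emph{Combinatorica} 23(2):205--243.

\bibitem[Donini et~al.(2018)]{Donini}
Donini, M.; Oneto, L.; Ben-David, S.; Shawe-Taylor, J.; and Pontil, M. 2018. Empirical risk minimization under fairness constraints. In \emph{NeurIPS}.

\bibitem[Feldman et~al.(2015)]{Feldman}
Feldman, M.; Friedler, S.~A.; Moeller, J.; Scheidegger, C.; and Venkatasubramanian, S. 2015. Certifying and removing disparate impact. In \emph{KDD}.

\bibitem[Geelen and Kroeker(2022)]{GK}
Geelen, J., and Kroeker, M.~E. 2022. A Sylvester--Gallai-type theorem for complex-representable matroids. arXiv:2212.03307.

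\bibitem[Guruswami and Raghavendra(2009)]{GR}
Guruswami, V., and Raghavendra, P. 2009. Hardness of learning halfspaces with noise. \emph{SIAM Journal on Computing} 39(2):742--765.

\bibitem[Guruswami et~al.(2026)]{GRT}
Guruswami, V.; Ren, X.; and Tang, S. 2026. Strong inapproximability for a promise rank problem. arXiv:2605.11545.

\bibitem[Hansen(1965)]{Hansen}
Hansen, S. 1965. A generalization of a theorem of Sylvester on the lines determined by a finite point set. \emph{Mathematica Scandinavica} 16:175--180.

\bibitem[Hardt et~al.(2016)]{Hardt}
Hardt, M.; Price, E.; and Srebro, N. 2016. Equality of opportunity in supervised learning. In \emph{NIPS}.

\bibitem[Khot and Saket(2014)]{KS}
Khot, S., and Saket, R. 2014. Hardness of coloring 2-colorable 12-uniform hypergraphs with $2^{(\log n)^{\Omega(1)}}$ colors. In \emph{FOCS}.

\bibitem[Lechner et~al.(2021)]{Lechner}
Lechner, T.; Ben-David, S.; Agarwal, S.; and Ananthakrishnan, N. 2021. Impossibility results for fair representations. arXiv:2107.03483.

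\bibitem[Lohaus et~al.(2020)]{Lohaus}
Lohaus, M.; Perrot, M.; and von Luxburg, U. 2020. Too relaxed to be fair. In \emph{ICML}.

\bibitem[Madras et~al.(2018)]{Madras}
Madras, D.; Creager, E.; Pitassi, T.; and Zemel, R. 2018. Learning adversarially fair and transferable representations. In \emph{ICML}.

\bibitem[Mulmuley et~al.(1987)]{MVV}
Mulmuley, K.; Vazirani, U.~V.; and Vazirani, V.~V. 1987. Matching is as easy as matrix inversion. \emph{Combinatorica} 7(1):105--113.

\bibitem[Passare(2008)]{Passare}
Passare, M. 2008. How to compute $\sum1/n^2$ by solving triangles. \emph{American Mathematical Monthly} 115(8):745--752.

\bibitem[Ravfogel et~al.(2023)]{Ravfogel}
Ravfogel, S.; Goldberg, Y.; and Cotterell, R. 2023. Log-linear guardedness and its implications. In \emph{ACL}. arXiv:2210.10012.

\bibitem[Sherali and Adams(1990)]{SA}
Sherali, H.~D., and Adams, W.~P. 1990. A hierarchy of relaxations between the continuous and convex hull representations for zero-one programming problems. \emph{SIAM Journal on Discrete Mathematics} 3(3):411--430.

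\bibitem[Song et~al.(2026)]{Song}
Song, C.; Yang, Y.; Chang, X.; Lu, X.; and Liu, Y. 2026. Surrogate losses for fairness-aware classification: Fisher consistency and calibration. arXiv:2611.01613.

\bibitem[Yao et~al.(2024)]{Yao}
Yao, W.; Zhou, Z.; Li, Z.; Han, B.; and Liu, Y. 2024. Understanding fairness surrogate functions in algorithmic fairness. \emph{Transactions on Machine Learning Research}.

\bibitem[Zafar et~al.(2017)]{Zafar}
Zafar, M.~B.; Valera, I.; Gomez Rodriguez, M.; and Gummadi, K.~P. 2017. Fairness constraints: Mechanisms for fair classification. In \emph{AISTATS}.

\bibitem[Zemel et~al.(2013)]{Zemel}
Zemel, R.; Wu, Y.; Swersky, K.; Pitassi, T.; and Dwork, C. 2013. Learning fair representations. In \emph{ICML}.

\bibitem[Zhang, Wu, and Wu(2018)]{ZWW}
Zhang, L.; Wu, Y.; and Wu, X. 2018. Fairness-aware classification: Criterion, convexity, and bounds. arXiv:1809.04737.

\end{thebibliography}

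\end{document}
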